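# How Much Spurious Correlation Survives $m$ Groups?

Claude

*Autonomous unpublished manuscript*

## Abstract

Group invariant learning compresses knowledge of a spurious feature into a group label and then trains on the groups. Chen et al. (2022) gave two necessary criteria for such groups, and a method, SCILL, whose guarantee requires an exact stratification of an ideal reference model. We determine the order of the error that must remain with $m$ groups. We consider $K$ classes and two latent features, invariant and spurious, that are independent given the label, have class posteriors with densities, and are mixed by an unknown bijection. If the groups are deterministic functions of the spurious feature and the label, every learner with no other information about the mixing has worst-case excess test risk $\Omega(m^{-2K/(K-1)})$, even with infinite data. For groups that ignore the label, such as the strata of SCILL, the bound is $\Omega(m^{-2/(K-1)})$. Both exponents are exact. Given an ideal reference model and a moment condition, the population objective of SCILL with a strong V-REx penalty attains the second rate on suitable strata. It attains the first on new groups built from the Chinese remainder theorem.

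## 1 Introduction

A classifier that relies on a spurious correlation loses accuracy when the correlation disappears. Invariant learning counters this by asking for a predictor that behaves alike in several training environments [2, 3]. When no environments are annotated, *group invariant learning* (group-IL) creates them, usually from a reference model that captures the spurious correlation [5].

Chen et al. [1] studied which groups can serve this purpose. They identified two necessary criteria, falsity exposure and label balance, and proposed SCILL, which stratifies the reference output and rebalances the labels in each stratum. Their guarantee assumes that the reference output is independent of the label within every group. For strata of an ideal reference model, this means that the output is constant on each stratum. If the output is continuous, no finite number of strata meets the assumption.

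This leaves open how far group-IL can go with a finite number $m$ of groups. Better strata might help. So might a better penalty, or groups that depend on the label, as the majority/minority split does.

We answer the question up to constant factors, for every fixed number $K$ of classes. Under the assumptions of Section 3, the best worst-case excess test risk has the following order.

| Groups determined by | $K$ classes | $K=2$ | $K=3$ |
|---|---|---|---|
| the spurious feature (strata) | $m^{-2/(K-1)}$ | $m^{-2}$ | $m^{-1}$ |
| the spurious feature and the label | $m^{-2K/(K-1)}$ | $m^{-4}$ | $m^{-3}$ |

Thus stratification suffers from a curse of dimensionality in the number of classes. The same error can be reached with the $K$-th root of the number of groups, and no further improvement in order is possible.

Our contributions are as follows.

- For conditionally independent features whose posteriors have densities, we prove a lower bound for all deterministic groups and all learners that receive side information only through the groups. In this setting, no criterion on finitely many such groups is sufficient for spurious-free prediction.
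- We identify exactly what a grouping reveals, and show that $m$ label-dependent groups can reveal as much as $m^K$ strata and no more.
- Given an ideal reference model and a moment condition, we construct groups on which the population objective of SCILL, with a strong V-REx penalty, matches the lower bound.

## 2 Related works

**Limits of invariant learning.** Bounds on the number of environments are known for Gaussian models in which the environments are given [6, 7]. Zhou et al. [8] obtain minimax rates in the sample size for recovering an invariant subspace. In our problem the groups are designed from one distribution, and the error remains at infinite sample size.

**Inferred groups.** Besides [1], the closest work is that of Lin et al. [9], who show that invariant features are not identifiable without side information. This corresponds to $m=1$, and we give the rate as $m$ grows. Zhou et al. [10] show that group DRO [4] can fail with an imperfect partition. Our indistinguishable models come from measure-preserving maps, a standard device in nonlinear ICA [11].

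**Reweighting and subclassification.** Reweighting towards a distribution without the spurious correlation is the basis of [12, 13]. Stratifying a score goes back to Cochran [14]. Yang et al. [15] use separate strata for each treatment level, which is the closest precedent for our label-dependent groups. In our setting, their scheme rounds each weight separately, to a precision of order $1/m$. We round the weights jointly and reach $m^{-K/(K-1)}$.

The combinatorial object behind this rounding is a *universal $K$-tuple*, constructed by Alon, Bukh and Sudakov [17, Theorem 2.1] from binary digits. We use a Chinese remainder version of it. The volume argument in our lower bound is classical in vector quantization [16].

## 3 Formalization of learning from groups

We follow the setting of [1]. The label $Y\in[K]$, $K\ge2$, has prior $\pi$, with $\pi_*=\min_y\pi_y>0$. The latent variable $W=(X_{inv},X_{sp})$ takes values in a product $\Omega$ of standard Borel spaces, and $X_{inv}\perp X_{sp}\mid Y$. The input is $X=r(W)$, where the *mixing* $r$ is a Borel bijection from $\Omega$ onto the input space. Write
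$$\varphi=\mathbb P(Y=\cdot\mid X_{inv}),\qquad \eta=\mathbb P(Y=\cdot\mid X_{sp}).$$
The vector $\eta$ is the output of an ideal reference model. A predictor is a Borel map from inputs to the probability simplex, and the target is $f^*(X)=\varphi$. The spurious-free constraint (SFC) of [1] is $f(X)\perp X_{sp}\mid Y$.

The test distribution $\mathbb P^\perp$ keeps the laws of $(X_{inv},Y)$ and of $X_{sp}$, and makes them independent. We measure
$$\operatorname{err}_r(f)=\mathbb E^\perp\|f(r(W))-\varphi\|^2,$$
which is the excess Brier risk of $f$ on the test distribution.

**Assumption 3.1 (Continuous evidence).** Both $\varphi$ and $\eta$ have densities on the simplex.

**Assumption 3.2 (Tails).** The variable $L=\max_y\log(1/\eta_y)$ satisfies $\mathbb E L^6<\infty$.

The second assumption is used only for upper bounds. Both hold, for example, if each feature is Gaussian given the label, with a nonsingular covariance shared by the classes and $K$ affinely independent means. Constants $c,C>0$ depend only on the law of $(W,Y)$, and hence may depend on $K$.

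A *grouping* with at most $m$ groups is a Borel function $\gamma$ with values in $[m]$, which defines $G=\gamma(X_{sp},Y)$. It may be tailored to the law of $(W,Y)$, but it does not depend on $r$. It is *label-blind* if $\gamma(b,y)$ does not depend on $y$.

A *learner* maps either the law of $(X,Y,G)$, or an i.i.d. sample from it, to a predictor $\hat f$. It may be randomized, and it may know $\gamma$ and the law of $(W,Y)$. It does not know $r$, and it sees the reference model only through $G$.

A *group objective* is any function of the joint law of $(f(X),Y,G)$. Examples are group DRO, and the risk with an IRMv1, V-REx or conditional MMD penalty on the outputs. The objective of SCILL is built from the label-balanced risks
$$R_g(f)=\sum_y\pi_y\,\mathbb E[-\log f_y(X)\mid G=g,Y=y].$$

## 4 A lower bound for all groups

We first find what a grouping reveals about the invariant feature. We then bound this in terms of $m$ and apply the result to existing methods.

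### 4.1 What the groups reveal

Let $d=K-1$. For $v$ in the open simplex, let $\ell(v)=(\log(v_y/v_K))_{y<K}\in\mathbb R^d$. By Bayes' rule, the log-odds of the label given the input are
$$Z=\ell(\varphi)+\ell(\eta)-\ell(\pi).$$
The labels reveal this sum, but not its terms. The groups reveal, in addition, the *type*
$$\tau=(\gamma(X_{sp},1),\dots,\gamma(X_{sp},K)).$$
Two inputs with the same $T=(Z,\tau)$ have the same conditional law of $(Y,G)$. We therefore define the *ambiguity* of a grouping as
$$\Delta(\gamma)=\mathbb E\|\varphi-\mathbb E[\varphi\mid T]\|^2 .$$

**Theorem 4.1.** *Under Assumption 3.1, the following hold for every grouping $\gamma$.*

*(a) For every learner there is a mixing $r$ with $\mathbb E\operatorname{err}_r(\hat f)\ge\pi_*\Delta(\gamma)$.*

*(b) For every mixing $r$ and predictor $f$ there is a predictor $f'$ such that $(f'(X),Y,G)$ has the same law as $(f(X),Y,G)$, and $\operatorname{err}_r(f')\ge\pi_*\Delta(\gamma)$.*

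*(c) If the squared error is averaged over the training distribution instead, the minimax error of learners given the law of $(X,Y,G)$ is exactly $\Delta(\gamma)$.*

The proof rearranges the inputs within each level set of $T$. The rearrangement is only measurable, but for finite samples smooth mixings are equally hard.

**Proposition 4.2.** *Suppose in addition that the latent and input spaces are $\mathbb R^D$, $D\ge2$, and that $W$ has a density. For every learner that uses a finite sample, the supremum of $\mathbb E\operatorname{err}_r(\hat f)$ over $C^\infty$ diffeomorphisms $r$ is at least $\pi_*\Delta(\gamma)$.*

### 4.2 The number of groups

A label-blind grouping has at most $m$ types. A general grouping has at most $m^K$, since each label can carry a different digit of the type.

**Theorem 4.3.** *Under Assumption 3.1, every grouping with at most $m$ groups satisfies*
$$\Delta(\gamma)\ge c\,m^{-2K/(K-1)}.$$
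*If it is label-blind, then $\Delta(\gamma)\ge c\,m^{-2/(K-1)}$. Moreover, the infimum of $\Delta$ over groupings with at most $m$ groups equals its infimum over label-blind groupings with at most $m^K$ groups.*

### 4.3 Analysis of existing methods

These bounds hold whichever criteria the groups satisfy.

**Corollary 4.4.** *Under Assumption 3.1, fix a mixing and a grouping with at most $m$ groups. Some predictor violates SFC, has error at least $c\,m^{-2K/(K-1)}$, and has the same value as $f^*$ under every group objective. Any group objective that has a minimizer has one with error at least $c\,m^{-2K/(K-1)}$. For label-blind groups, both bounds improve to $c\,m^{-2/(K-1)}$.*

The first predictor also has the same validation accuracy as $f^*$ on every group and label. Model selection on the inferred groups therefore cannot separate the two.

For SCILL with IRMv1, there are no ties to break. The strata have disjoint supports, so the Bayes predictor of the reweighted data minimizes every $R_g$ at once and has zero penalty. It is the unique minimizer up to null sets, and its error is at least $c\,m^{-2/(K-1)}$ wherever the strata are placed.

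## 5 Vernier grouping: a matching method

The learner in Theorem 4.1(c) decodes the type of each input. A reweighted loss is more limited, because it attaches only one weight to each pair of group and label. We now show that this is enough.

### 5.1 Group inference with coprime grids

Weights $w_y=1/\eta_y$ remove the spurious correlation. So do weights $w_y=e^{s}/\eta_y$, for any shift $s$ that depends on $X_{sp}$ but not on $y$. We choose the shift so that each of the $K$ log-weights lands on its own coarse grid.

The principle is that of a vernier scale. For $K=2$, grids with spacings $1/37$ and $1/31$ are both coarse, but their differences have spacing $1/1147$.

Fix an integer $J\ge0$, and put $\delta=8^{-J}$, $\delta_j=8^j\delta$ and $x_y=\log(1/\eta_y)$. *Shell* $0$ is $\{L\le1\}$, and shell $j$ is $\{2^{j-1}<L\le2^j\}$ for $1\le j\le J$. The *tail* is $\{L>2^J\}$.

**Step 1: weights.** On shell $j$, let $p_1,\dots,p_K$ be the $K$ smallest primes exceeding $\delta_j^{-1/K}$, and let $N$ be their product. By the Chinese remainder theorem, there is a unique $k\in\{0,\dots,N-1\}$ with
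$$k\equiv-\lfloor Nx_y\rfloor\pmod{p_y}\qquad\text{for all }y.$$
Set $w_y=\exp\big((\lfloor Nx_y\rfloor+k)/N\big)$. On the tail, set $w_y=1$.

**Step 2: groups.** Let $Q_y$ be the probability measure proportional to $w_y(b)\,\mathbb P(X_{sp}\in db\mid Y=y)$.

1. For each $y$, lay the non-null level sets of $w_y$ end to end on $[0,1]$, with lengths equal to their $Q_y$-masses.
2. Overlay these $K$ partitions. This gives intervals $I_1,\dots,I_{m'}$ with positive lengths $\alpha_1,\dots,\alpha_{m'}$.
3. Cut each level set of $w_y$ into pieces $C_{g,y}$ of $Q_y$-mass $\alpha_g$, one for each $I_g$ inside its interval. Thresholds on $\eta_1$ achieve this, since $\eta_1$ has no atoms.
4. Set $\gamma(b,y)=g$ on $C_{g,y}$, and assign the remaining null set to group 1.

### 5.2 Training with reweighted loss

We consider two objectives:
$$\mathcal L_\alpha(f)=\sum_g\alpha_gR_g(f)+\lambda\cdot\mathit{penalty}(f),$$
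$$\mathcal L_{\rm REx}(f)=\frac1{m'}\sum_gR_g(f)+\lambda\operatorname{Var}_g\big(R_g(f)\big).$$
The variance is over a uniformly chosen group, and an infinite risk makes the objective infinite. Up to scaling, $\mathcal L_{\rm REx}$ is the objective of SCILL with V-REx applied to the reweighted risks.

In $\mathcal L_\alpha$, the penalty may be any nonnegative function that vanishes at $f^*$. Since $X_{inv}\perp G\mid Y$, the pair $(f^*(X),Y)$ has its training law in every label-balanced group. Hence IRMv1, V-REx and conditional MMD all qualify.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, for every $m\ge1$ there are a grouping with $m'\le m$ groups and a probability vector $\alpha$ with the following properties. The group depends only on $(\eta,Y)$, and every group contains every label. For every mixing $r$,*
$$\operatorname{err}_r(f)\le C\,m^{-2K/(K-1)}$$
*whenever*

*(a) $\mathcal L_\alpha(f)\le\mathcal L_\alpha(f^*)$, for any $\lambda\ge0$; or*

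*(b) $\mathcal L_{\rm REx}(f)\le\mathcal L_{\rm REx}(f^*)$, with $\lambda\ge m^5$.*

*The same statement holds for a label-blind grouping, with the bound $C\,m^{-2/(K-1)}$.*

In particular, the theorem covers every minimizer. Together with Theorems 4.1 and 4.3, it establishes the table in Section 1.

Part (b) shows that changing the group inference step of SCILL is enough to reach the optimal rate. Part (a), with $\lambda=0$, shows that no penalty improves the worst-case rate of well-designed reweighting.

## 6 Discussions

The lower bound relies on the groups being finite in number and deterministic, as in the formalization of [1]. It does not apply to real-valued weights [12, 13] or grouping functions [18]. It also fails for groups drawn with randomness that is absent from the input, as ordinary rejection sampling shows. Put a sample in group 1 with probability
$$\frac{\min_y(\eta_y/\pi_y)}{2\,\eta_Y/\pi_Y}.$$
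Then $\mathbb P(X_{sp}\in db,G=1\mid Y=y)$ does not depend on $y$, and $f^*$ is the unique minimizer of $R_1$.

The bound also concerns unrestricted mixings and predictors. The derivatives of the diffeomorphisms in Proposition 4.2 are not uniformly bounded, and a restricted class, such as linear mixings, may allow smaller errors.

Our upper bounds are population statements for an ideal reference model. We have not optimized their dependence on $K$, and we report no experiments. It remains open to find the best rate of the standard objectives when $\eta$ lies on a lower-dimensional subset of the simplex.

## 7 Conclusion

With continuous evidence, finitely many deterministic groups cannot guarantee a spurious-free predictor. Under our assumptions, the unavoidable error has order $m^{-2/(K-1)}$ for strata and $m^{-2K/(K-1)}$ for groups that also use the label. The training objective of SCILL attains both rates on suitable groups.

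## Appendix A: Proofs

**Notations.** We write $P_{inv}$, $P_{sp}$ and $\mu$ for the training laws of $X_{inv}$, $X_{sp}$ and $W$. We regard $\varphi$, $\eta$ and $T$ as functions on $\Omega$. After a change on a null set, $\varphi$ and $\eta$ take values in the open simplex.

By conditional independence, $\mu$ has density $\sum_y\varphi_y\eta_y/\pi_y\le1/\pi_*$ with respect to $P_{inv}\otimes P_{sp}$. Hence
$$\operatorname{err}_r(f)\ge\pi_*\,\mathbb E\|f(r(W))-\varphi\|^2.\tag{1}$$
The function
$$\kappa_{y,g}(W):=\mathbb P(Y=y,G=g\mid W)=\ell^{-1}(Z)_y\,\mathbf 1\{\tau_y=g\}\tag{2}$$
depends only on $T$.

Put $U=\ell(\varphi)$. Given $Y$, the vectors $U$ and $\ell(\eta)$ are independent and have densities. Therefore $(U,Z)$ has a density on $\mathbb R^{2d}$.

### A.1 Lemmas

We use Rokhlin's theorem on independent complements [19, §4]. Let $T$ be a Borel map between standard Borel spaces, the first carrying a probability measure $\mu$. Suppose that almost every conditional law of $\mu$ given $T$ is atomless. Then there is a Borel function $\xi$ with values in $[0,1)$ such that $(T,\xi)$ is an isomorphism, modulo null sets, from $\mu$ to $\operatorname{law}(T)\otimes\operatorname{Leb}$.

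**Lemma A.1.** *Under Assumption 3.1, there are $\mu$-preserving Borel bijections $\Psi_a:\Omega\to\Omega$, $a\in[0,1)$, with $T\circ\Psi_a=T$, such that:*

*(i) $(\Psi_a(W),Y,G)$ has the same law as $(W,Y,G)$;*

*(ii) every bounded Borel $F:\Omega\to\mathbb R^K$ satisfies*
$$\int_0^1\mathbb E\|F(\Psi_a(W))-\varphi(W)\|^2\,da\ge\Delta(\gamma).$$

*Proof.* The conditional law of $U$ given $Z$ has a density. As $\tau$ takes finitely many values, so does the conditional law of $U$ given $T$. Thus the conditional law of $W$ given $T$ is atomless, and Rokhlin's theorem applies.

In the coordinates $(T,\xi)$, let $\Psi_a$ be the rotation $(t,\xi)\mapsto(t,\xi+a\bmod1)$. To obtain a bijection of all of $\Omega$, take the conull set on which the coordinates are valid and intersect its images under all integer powers of the rotation. Rotate on this invariant conull set, and use the identity elsewhere.

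By (2), $\kappa\circ\Psi_a=\kappa$. For every Borel set $A$, therefore,
$$\mathbb P(\Psi_a(W)\in A,Y=y,G=g)=\mathbb E[(\mathbf 1_A\kappa_{y,g})(\Psi_a(W))]=\mathbb E[(\mathbf 1_A\kappa_{y,g})(W)].$$
This proves (i).

For (ii), write $F$ in the coordinates $(T,\xi)$ and put $\bar F(t)=\int_0^1F(t,\xi)\,d\xi$. By Fubini's theorem and Jensen's inequality in $a$, the integral in (ii) is at least $\mathbb E\|\bar F(T)-\varphi\|^2$. This is at least $\Delta(\gamma)$. ∎

The next lemma converts approximate independence into a bound on the error. Let $H=\mathbb E[-\log\varphi_Y]$, which is finite. Since $X_{inv}\perp G\mid Y$, we have $R_g(f^*)=H$ for every $g$.

**Lemma A.2.** *Suppose every group contains every label, and let $\alpha$ be a probability vector. Let $\nu\ge P_{sp}/3$ be a probability measure. Suppose that, for each $y$,*
$$\sum_g\alpha_g\,\mathbb P(X_{sp}\in\cdot\mid G=g,Y=y)\tag{3}$$
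*has density $q_y$ with respect to $\nu$. Put $h=\sum_y\int(\sqrt{q_y}-1)^2d\nu$. Then every predictor satisfies*
$$\operatorname{err}_r(f)\le24\Big(\sum_g\alpha_gR_g(f)-H+10h\Big).$$

*Proof.* All integrals below are with respect to $P_{inv}\otimes\nu$, and $f$ stands for $f\circ r$. We have $X_{inv}\perp(X_{sp},G)\mid Y$ and $\pi_y\mathbb P(X_{inv}\in\cdot\mid Y=y)=\varphi_yP_{inv}$. Hence
$$\sum_g\alpha_gR_g(f)-H=\int\sum_yq_y\varphi_y\log\frac{\varphi_y}{f_y}.$$
Put $v_y=\sqrt{f_y}-\sqrt{\varphi_y}$. The inequality $-\log t\ge2(1-\sqrt t)$ gives
$$\sum_g\alpha_gR_g(f)-H\ge-2\int\sum_yq_y\sqrt{\varphi_y}\,v_y.\tag{4}$$
Both $f$ and $\varphi$ are probability vectors, so $\sum_y\sqrt{\varphi_y}\,v_y=-\|v\|^2/2$. Put $t_y=\sqrt{q_y}-1$, so that $q_y-1=2t_y+t_y^2$. Since $|v_y|\le1$,
$$|(q_y-1)\sqrt{\varphi_y}\,v_y|\le2|t_y||v_y|+t_y^2\le\tfrac14v_y^2+5t_y^2.$$
The right side of (4) is therefore at least $\frac12\int\|v\|^2-10h$. The lemma follows from $\|f-\varphi\|^2\le4\|v\|^2$ and $P_{sp}\le3\nu$. ∎

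### A.2 Proof for Theorem 4.1

(a) Fix a mixing $r_0$ and put $r_a=r_0\circ\Psi_a$. By Lemma A.1(i), the law of $(X,Y,G)$ is the same under every $r_a$. So is the law of the output $\hat f$.

Apply Lemma A.1(ii) to $F=\hat f\circ r_0$, average over $\hat f$, and use (1). This gives
$$\int_0^1\mathbb E\operatorname{err}_{r_a}(\hat f)\,da\ge\pi_*\Delta(\gamma),$$
so some $a$ satisfies the bound.

(b) Put $f_a=f\circ r\circ\Psi_a\circ r^{-1}$. By Lemma A.1(i), $(f_a(X),Y,G)$ has the same law as $(f(X),Y,G)$. By Lemma A.1(ii) and (1), some $f_a$ has error at least $\pi_*\Delta(\gamma)$.

(c) The lower bound is the argument for (a), without the use of (1).

For the upper bound, the learner computes $\mathbb P(Y=y,G=g\mid X)$ from the observed law. Every label has positive posterior probability, so by (2) these numbers determine $Z$ and $\tau$. The learner outputs $\mathbb E[\varphi\mid T]$, a function of $T$ that depends only on $\gamma$ and the latent law. Its error is $\Delta(\gamma)$ for every $r$. ∎

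### A.3 Proof for Proposition 4.2

Let $\hat f$ be the output when $r$ is the identity. By Lemma A.1, some $\Psi=\Psi_a$ satisfies
$$\mathbb E\|\hat f(\Psi(W))-\varphi(W)\|^2\ge\Delta(\gamma),\tag{5}$$
where $W$ is independent of $\hat f$. We approximate $\Psi$ by diffeomorphisms.

We use the disc theorem for several discs (see [20, Chapter 8, §3]), in the following form. In $\mathbb R^D$, $D\ge2$, orientation-preserving affine maps that match two finite families of pairwise disjoint closed boxes extend to one $C^\infty$ diffeomorphism. Norms of measures below are total variation norms.

*Construction.* Fix $\varepsilon>0$. Cover all but $\varepsilon$ of the mass of $\mu$ by finitely many disjoint Borel sets $C_i$ of diameter at most $\varepsilon$. Put $E_i=\Psi^{-1}(C_i)$.

The measures $\mu|_{E_i}$ have densities with disjoint supports. Approximate these by step functions with disjoint supports on a fine grid. Slice the grid cubes into boxes of a small common mass $t$, discard the remainders, and shrink the boxes slightly. This gives measures $\mu_i$ with
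$$\sum_i\big\|\mu_i-\mu|_{E_i}\big\|\le\varepsilon.$$
Each $\mu_i$ is $t$ times a sum of uniform laws on closed boxes, and all these boxes are pairwise disjoint. Construct $\mu_i'$ from the sets $C_i$ in the same way, with the same $t$.

Since $\mu(E_i)=\mu(C_i)$, discarding total mass at most $2\varepsilon$ leaves $\mu_i$ and $\mu_i'$ with equally many boxes for each $i$. The disc theorem gives a diffeomorphism $\Phi_\varepsilon$ that carries each $\mu_i$ to $\mu_i'$. Then
$$\sum_i\big\|(\Phi_\varepsilon)_*(\mu|_{E_i})-\mu|_{C_i}\big\|\le6\varepsilon.$$
As $\varepsilon\to0$, it follows that $\|(\Phi_\varepsilon)_*\mu-\mu\|\to0$ and that $\Phi_\varepsilon(W)\to\Psi(W)$ in probability.

*Passage to the limit.* For every bounded Borel $F$,
$$\mathbb E\|F(\Phi_\varepsilon(W))-F(\Psi(W))\|\to0.\tag{6}$$
This is immediate for bounded continuous $F$. It extends by approximation in $L^1(\mu)$ and the convergence in total variation.

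Apply (6) to $\kappa=\kappa\circ\Psi$. Uniformly over Borel sets $A$,
$$\begin{aligned}\mathbb P(\Phi_\varepsilon(W)\in A,Y=y,G=g)&=\mathbb E[(\mathbf 1_A\kappa_{y,g})(\Phi_\varepsilon(W))]+o(1)\\&=\mathbb P(W\in A,Y=y,G=g)+o(1).\end{aligned}$$
So the law of a finite sample under $r=\Phi_\varepsilon$ converges in total variation to its law under the identity.

Next apply (6) to $\varphi\circ\Psi^{-1}$. Uniformly over predictors $f$,
$$\begin{aligned}\mathbb E\|f(\Phi_\varepsilon(W))-\varphi(W)\|^2&=\mathbb E\|(f-\varphi\circ\Psi^{-1})(\Phi_\varepsilon(W))\|^2+o(1)\\&=\mathbb E\|f(\Psi(W))-\varphi(W)\|^2+o(1).\end{aligned}$$
With (1) and (5), the expected error under $r=\Phi_\varepsilon$ is at least $\pi_*\Delta(\gamma)-o(1)$. ∎

### A.4 Proof for Theorem 4.3

Suppose $\tau$ takes at most $n$ values. Let $p$ be the density of $(U,Z)$. Choose $\rho$ and $A$ such that the event
$$E=\{U,Z\in[-\rho,\rho]^d,\ p(U,Z)\le A\}$$
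has probability at least $1/2$.

The set $\ell^{-1}([-\rho,\rho]^d)$ lies in a compact convex subset of the open simplex, on which $\ell$ is $\beta$-Lipschitz for some $\beta$. None of $\rho,A,\beta$ depends on the grouping.

Write $\mathbb E[\varphi\mid T]=\psi(Z,\tau)$. For fixed $z$ and a fixed type $t$, the set
$$\{u\in[-\rho,\rho]^d:\|\ell^{-1}(u)-\psi(z,t)\|\le\varepsilon\}$$
has diameter at most $2\beta\varepsilon$, and so has volume at most $(2\beta\varepsilon)^d$. Taking the union over the types and integrating over $z$ gives
$$\mathbb P\big(E,\ \|\varphi-\psi(Z,\tau)\|\le\varepsilon\big)\le A(2\rho)^d\,n\,(2\beta\varepsilon)^d.$$
The right side equals $1/4$ when $\varepsilon$ is a suitable constant times $n^{-1/d}$. Hence
$$\Delta(\gamma)\ge\varepsilon^2/4=c\,n^{-2/d}.$$
Take $n=m^K$ in general, and $n=m$ for label-blind groups.

Finally, $\Delta(\gamma)$ depends only on the partition of the spurious feature space into types. That partition is a label-blind grouping with at most $m^K$ groups. Conversely, index any such grouping by $[m]^K$, and let $\gamma(b,y)$ be the $y$-th coordinate of the index of $b$. The types of $\gamma$ are then the given groups. ∎

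### A.5 Proof for Corollary 4.4

Apply Theorem 4.1(b) to $f^*$, or to a minimizer, and use Theorem 4.3. It remains to show that the predictor $f'$ obtained from $f^*$ violates SFC.

The conditional law of $X_{inv}$ given $(X_{sp},Y)$ is the same under $\mathbb P$ and $\mathbb P^\perp$, and the two laws of $(X_{sp},Y)$ have the same null sets. So a predictor that satisfies SFC has the same Brier risk under both distributions.

The training risks of $f'$ and $f^*$ agree, and $f^*$ satisfies SFC. If $f'$ satisfied SFC too, their test risks would agree. This contradicts $\operatorname{err}_r(f')>0$. ∎

### A.6 Proof for Theorem 5.1

The error never exceeds 2, so for bounded $m$ a single group suffices. Put $\bar L=\max(1,L)$. The definition of the shells gives
$$\delta_j\le8\bar L^3\delta\ \text{ on shell }j,\qquad 1\le\bar L^3\delta\ \text{ on the tail}.\tag{7}$$

*Number of groups.* Use the construction of Section 5.1. On shell $j$, Bertrand's postulate gives $p_y\le2^K\delta_j^{-1/K}$ for all $y$. Thus
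$$N\ge1/\delta_j,\qquad N/p_y\le C\delta_j^{-(K-1)/K}.$$
By the choice of $k$, the number $\log w_y$ is an integer multiple of $p_y/N$ in $[0,2^j+1]$. So it takes at most $2^{j+2}N/p_y$ values on the shell.

Since $(K-1)/K\ge1/2$, the total number of values of $w_y$ is at most
$$1+C\delta^{-(K-1)/K}\sum_{j\ge0}2^j8^{-j/2}\le C'\delta^{-(K-1)/K}.$$
The overlay in Step 2 has at most $KC'\delta^{-(K-1)/K}$ intervals. Take the largest $J$ for which this bound is at most $m$. Then $m'\le m$ and
$$\delta\le C\,m^{-K/(K-1)}.\tag{8}$$

*The reweighted law.* Each $C_{g,y}$ has positive probability given $Y=y$, and $w_y$ is constant on it. Hence
$$\mathbb P(X_{sp}\in\cdot\mid G=g,Y=y)=Q_y(\cdot\mid C_{g,y}).$$
As $Q_y(C_{g,y})=\alpha_g$, the mixture (3) equals $Q_y$.

*Approximate independence.* The density of $Q_y$ with respect to $P_{sp}$ is proportional to $u_y=w_y\eta_y$. Put $u=e^{k/N}$ on the shells and $u=1$ on the tail. Let $\nu$ be the probability measure proportional to $uP_{sp}$. Since $1\le u\le e$, we have $\nu\ge P_{sp}/3$.

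On shell $j$,
$$\log(u_y/u)=\lfloor Nx_y\rfloor/N-x_y\in[-\delta_j,0],$$
so $|\sqrt{u_y}-\sqrt u|\le\sqrt e\,\delta_j/2\le\delta_j$. On the tail, $|\sqrt{u_y}-\sqrt u|\le1$. By (7), everywhere,
$$|\sqrt{u_y}-\sqrt u|\le8\bar L^3\delta.$$
Nonzero vectors in a normed space satisfy $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$. Apply this in $L^2(P_{sp})$ with $a=\sqrt{u_y}$ and $b=\sqrt u$, noting that $\|b\|\ge1$. The quantity $h$ of Lemma A.2 then satisfies
$$h\le256K\,\delta^2\,\mathbb E\bar L^6\le C\delta^2.\tag{9}$$

*Part (a).* The penalty is nonnegative and vanishes at $f^*$, so $\sum_g\alpha_gR_g(f)\le H$. Lemma A.2, (8) and (9) give the bound.

*Part (b).* Since $\mathcal L_{\rm REx}(f)\le\mathcal L_{\rm REx}(f^*)=H$, all the risks $R_g(f)$ are finite. Let $\bar R$ and $V$ be their mean and variance. Then
$$\sum_g\alpha_gR_g(f)\le\max_gR_g(f)\le\bar R+\sqrt{m'V}\le\bar R+\lambda V+\frac{m'}{4\lambda}\le H+\frac1{4m^4}.$$
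As $2K/(K-1)\le4$, Lemma A.2 again gives the bound.

*Label-blind groups.* On shell $j$, the vector $\ell(\eta)$ lies in $[-2^j,2^j]^d$. Cut this cube into cubes of side $\delta_j$, and let each define a stratum of the shell. Let the tail be one more stratum, and absorb the null strata into a non-null one. The number of strata is at most
$$1+\sum_{j\le J}(2^{j+1}/\delta_j)^d\le C\delta^{-d}.$$
We can therefore choose $J$ so that there are at most $m$ strata and $\delta\le Cm^{-1/d}$.

Take $\alpha_g=\mathbb P(G=g)$ and $\nu=P_{sp}$. On stratum $g$, the density of (3) is
$$q_y=\frac{\eta_y}{\mathbb E[\eta_y\mid G=g]}.$$
Within a stratum of shell $j$, any two values of $\eta_y$ differ by a factor of at most $e^{2\delta_j}$. Hence $|\sqrt{q_y}-1|\le e^{\delta_j}-1\le2\delta_j$ there.

The tail contributes at most $\int_{L>2^J}(q_y+1)\,dP_{sp}=2\,\mathbb P(L>2^J)$ for each label. By (7), $h\le C\delta^2\,\mathbb E\bar L^6$. The arguments for (a) and (b) now give the bound $C\,m^{-2/(K-1)}$. ∎
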